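# A Near-Linear Algorithm for Single Item Lot Sizing with Bounded Inventory and Outsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a single item lot sizing problem over $T$ periods with time-varying inventory bounds. Production is unlimited and has a setup cost and a linear cost. A bounded quantity can also be outsourced in each period. When backlogging is forbidden, the holding and outsourcing costs are linear, and outsourcing is bounded by the demand, Chu and Chu (2007) solved the problem in $O(T^2\log T)$ time. We solve it exactly and deterministically with $O(T\log^4T)$ arithmetic operations and comparisons. No monotonicity of the costs or capacities is assumed, and arbitrary outsourcing capacities and safety stocks are allowed. With concave piecewise linear production costs and convex piecewise linear outsourcing costs having $N$ pieces in all, the bound is $O(N\log^4N)$. Finally, when bounded backlogging at linear cost is added to the first model, we give an $O(T^2\log T)$ algorithm.

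**Keywords:** lot sizing, bounded inventory, outsourcing, lost sales, backlogging, dynamic programming, complexity

## 1 Introduction

Consider a firm with limited storage and two sources of one item. The first source delivers any quantity but charges a fixed cost per order. The second has no fixed cost but supplies only a limited quantity per period. Chu and Chu (2007) met this situation in a refinery that buys crude oil on both the international and the local market. We follow them in calling the two sources production and outsourcing. When the outsourcing limit equals the demand, the model also describes lost sales.

Three families of models are relevant here.

- **Unbounded inventory.** Wagner and Whitin (1958) gave an $O(T^2)$ algorithm for the basic model. Federgruen and Tzur (1991), Wagelmans et al. (1992) and Aggarwal and Park (1993) obtained $O(T\log T)$. Aksen et al. (2003) treated lost sales in $O(T^2)$ time.
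- **Bounded inventory without outsourcing.** Love (1973) solved the concave cost model in $O(T^3)$ time, and Hwang and van den Heuvel (2012) reduced this to $O(T^2)$. The 2010 report version of their paper also states an $O(T\log T)$ bound for fixed-charge costs. Papadopoulos (2026) studies inventory bounds with all-units discounts.
- **Bounded inventory with outsourcing or lost sales.** Chu and Chu (2007) obtained $O(T^2\log T)$ for linear costs with setups. Hwang et al. (2013) gave a polynomial algorithm for more general costs. They also reached linear time, but only for nonincreasing lost sales costs without speculative motives. Chu et al. (2013) solved a model with both outsourcing and bounded backlogging in $O(T^4\log T)$ time.

To our knowledge, no subquadratic algorithm was known for the outsourcing model of Chu and Chu with arbitrary time-varying data. Our main result is a near-linear one. Table 1 compares the bounds.

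**Table 1.** Models with inventory bounds, setups and linear holding costs.

| Model | Earlier bound | This paper |
|---|---|---|
| Bounded outsourcing, no backlogging | $O(T^2\log T)$, Chu and Chu (2007) | $O(T\log^4T)$ |
| Same, concave production costs with $N$ linear pieces | $O(NT\log T)$, Chu and Chu (2007) | $O(N\log^4N)$ |
| Outsourcing and bounded backlogging | $O(T^4\log T)$, Chu et al. (2013) | $O(T^2\log T)$ |

We start from Love's decomposition of a plan into subplans. From Chu and Chu we take the idea of cutting a subplan into two subproblems, linked only by the requirement that production be nonnegative. They solve quadratically many such subproblems. We instead move each production to the midpoint of a recursive division of the horizon, where all subproblems together have a description of linear size. Productions that cannot be moved are handled through $O(\log T)$ auxiliary states per period. Two dominance results, Properties 6 and 7, then enforce the link without examining all pairs. The recursion over time, the Monge search and the data structures are standard tools.

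Section 2 formulates the model and states the main theorem. Section 3 gives general properties. Section 4 develops the algorithm, Section 5 adds backlogging, and Section 6 concludes. The more technical proofs are in the appendices.

## 2 Mathematical Formulation

For each period $t=1,\dots,T$, we write:

- $d_t\ge0$ for the demand, with $D_t=d_1+\dots+d_t$;
- $S_t^-$ and $S_t^+$ for the inventory bounds, with $0\le S_t^-\le S_t^+$;
- $c_t\ge0$ for the outsourcing capacity;
- $K_t\ge0$ for the setup cost;
- $\pi_t,\lambda_t,h_t$ for the unit costs of production, outsourcing and holding;
- $x_t,L_t,I_t$ for the quantities produced, outsourced and left in stock.

All data are finite, since a missing upper bound can be replaced by $D_T$. Let $\delta(x)=1$ for $x>0$ and $\delta(0)=0$. The problem is

$$\text{Minimize }\sum_{t=1}^T\big[K_t\delta(x_t)+\pi_tx_t+\lambda_tL_t+h_tI_t\big]\tag{1}$$

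subject to $I_0=I_T=0$ and, for all $t$,

$$I_t=I_{t-1}+x_t+L_t-d_t,\qquad S_t^-\le I_t\le S_t^+,\qquad x_t\ge0,\qquad 0\le L_t\le c_t.\tag{2}$$

We set $S_0^\pm=S_T^\pm=0$ and assume feasibility. The model of Chu and Chu is the case $c_t=d_t$, $S_t^-=0$. As in their paper, time means the number of arithmetic operations and comparisons.

**Theorem 1.** *An optimal plan for (1)–(2) can be computed deterministically in $O(T\log^4T)$ time.*

We work with the cumulative supply $y_t=I_t+D_t$, called the *level*. It satisfies

$$y_t-y_{t-1}=x_t+L_t,\qquad \ell_t\le y_t\le u_t,$$

where $\ell_t=D_t+S_t^-$ and $u_t=D_t+S_t^+$. Adding $h_t+\dots+h_T$ to $\pi_t$ and $\lambda_t$ and dropping the holding costs changes (1) by a constant. Until Section 5 we therefore take $h_t=0$. The only facts about the bounds that we use are $\ell_t\le u_t$, $\ell_0=u_0=0$ and $\ell_T=u_T$.

## 3 Rays and general properties

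**Definition 1.** The *nodes* of period $t$ are the lower node $(t,\ell_t)$ and the upper node $(t,u_t)$. We write $a=(t_a,y_a)$. A period at which a plan passes through a node is an *inventory point*. A *subplan* is the part of a plan between two consecutive inventory points. A partial plan is *idle* if it has no production.

For a price $p$, let $w_t(p)=c_t$ if $\lambda_t<p$, and $w_t(p)=0$ otherwise. Put

$$W_t(p)=\sum_{s\le t}w_s(p),\qquad \Phi_t(p)=\sum_{s\le t}(\lambda_s-p)w_s(p).$$

**Definition 2.** The *$p$-ray of height $z$* is the idle trajectory $y_t=z+W_t(p)$.

This ray respects the bounds in periods $s,\dots,t$ exactly when $z$ lies in the possibly empty interval

$$V_p(s,t)=\Big[\max_{s\le\tau\le t}(\ell_\tau-W_\tau(p)),\ \min_{s\le\tau\le t}(u_\tau-W_\tau(p))\Big].$$

The *reduced cost* of a partial plan from $(s,y_s)$ to $(t,y_t)$ is its cost minus $p(y_t-y_s)$. For an idle plan it equals

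$$\sum_{s<\tau\le t}(\lambda_\tau-p)L_\tau\ \ge\ \Phi_t(p)-\Phi_s(p),\tag{3}$$

and $w_\tau(p)$ is the smallest minimizer of the term of period $\tau$. A production at unit cost $p$ adds only its setup cost to the reduced cost.

The next property is a form of Love's decomposition. It is proved in Appendix A.

**Property 1.** *Some optimal plan has at most one production period in each subplan, and has $L_t=w_t(\pi_j)$ throughout every subplan that produces in period $j$.*

We also need some data structures. A sequence of continuous piecewise linear functions will be given by its first member and its consecutive differences. Its *size* is the total number of pieces in this description. A prime on a function always denotes the **left** derivative.

**Property 2.**

*(a) A convex piecewise linear function $f$ with $O(n)$ pieces on a bounded interval can be stored so that each of the following takes $O(\log n)$ time: evaluation, finding the extreme minimizers of $f(y)-py$, restriction to an interval, addition of a two-piece convex function, and infimal convolution with a linear function on an interval.*

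*(b) For a sequence of size $O(n)$, the value and derivative of any member at any point can be found in $O(\log n)$ time, after $O(n\log n)$ preprocessing.*

Both facts are standard. For (a), keep the pieces in slope order in a balanced tree with subtree totals and deferred slope increments. A convolution inserts one piece, and a restriction splits the tree twice (compare Tseng and Luo 1996). For (b), keep the changes of slope and intercept at the breakpoints in a search tree with subtree sums. Retain one version per member by path copying (see Driscoll et al. 1989).

The last structure is the hull tree of Overmars and van Leeuwen (1981), with the familiar addition of deferred affine updates. Appendix B proves the version that we need.

**Property 3.** *Consider points $(p,v(p))$ with distinct abscissas from a known set of $n$ numbers. Each of the following can be done in $O(\log^2n)$ time.*

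*(a) Insert a point, delete a point, or find a point of least ordinate.*

*(b) Add an affine function of $p$ to the ordinates of all points in an interval.*

*(c) Find the longest prefix of the points in an interval that passes a given test. Here the test must pass up to some prefix and fail afterwards, and it may use $O(\log n)$ time and one value $\min(v(p)-\sigma p)$ over the prefix.*

## 4 The outsourcing model

The algorithm assigns to each node $a$ a label $E(a)$, an upper bound on the cost of reaching it. It recursively halves the range of periods $[0,T]$. In Subsections 4.1–4.3 we fix one range $[i,k]$ with $n=k-i+1\ge2$ periods and midpoint $m=\lfloor(i+k)/2\rfloor$. Nodes of $[i,m]$ are *left nodes*, and their labels are known. Nodes of $[m+1,k]$ are *right nodes*. The letter $j$ denotes a period of $[i,k]$ with $j\ge1$, and $\Pi$ is the set of the prices $\pi_j$.

### 4.1 Definition of subproblems

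Let $F_a(y)$ be the least cost of a feasible idle plan from the left node $a$ to $(m,y)$. Let $G_b(y)$ be the least cost of one from $(m,y)$ to the right node $b$. These functions are convex and piecewise linear, with bounded domains. In the current range we disregard nodes whose function is identically $+\infty$, and left nodes with infinite labels. Define

$$A_a(p)=E(a)+\min_y\,[F_a(y)-py],\qquad B_b(p)=\min_y\,[G_b(y)+py].$$

Let $\rho_a(p)$ be the smallest minimizer in the first problem, and $r_b(p)$ the largest in the second. The functions $A_a$ and $B_b$ are concave and finite on $\mathbb R$, with $A_a'=-\rho_a$ and $B_b'=r_b$.

Suppose that the $p$-ray through $a$ is feasible up to $m$. By (3), its level at $m$ is $\rho_a(p)$, and

$$A_a(p)=E(a)-py_a+\Phi_m(p)-\Phi_{t_a}(p).\tag{4}$$

Likewise, if the $p$-ray through $b$ is feasible back to $m$, its level there is $r_b(p)$, and

$$B_b(p)=py_b+\Phi_{t_b}(p)-\Phi_m(p).\tag{5}$$

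The following property, proved in Appendix C, solves all subproblems for all prices at once.

**Property 4.** *The left nodes and the right nodes can each be numbered so that $\rho_a\le\rho_{a+1}$ and $r_b\le r_{b+1}$ everywhere, and so that the sequences $(A_a)$ and $(B_b)$ have size $O(n)$. These sequences can be computed in $O(n\log n)$ time.*

We identify nodes with their numbers. It follows that

$$A_{\bar a}-A_a\text{ is nonincreasing for }a<\bar a,\qquad B_{\bar b}-B_b\text{ is nondecreasing for }b<\bar b.\tag{6}$$

For fixed $p$, the nodes for which $\rho_a(p)$, or $r_b(p)$, lies in a given interval are consecutive. Binary search finds them in $O(\log^2n)$ time.

### 4.2 Operations on the subproblems

Build a balanced binary tree over the left nodes, and call the intervals that it represents *blocks*. Every interval of left nodes is a disjoint union of blocks, at most two of each depth. For a block $\Lambda=[\alpha,\omega]$ and $a\in\Lambda$, put

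$$M_a=\min(A_\alpha,\dots,A_a),$$

the block being understood.

An *offer* consists of a price $p\in\Pi$, a number $v$ and an interval of right nodes. It proposes the value $v+B_b(p)$ to each $b$ in that interval.

By linear programming duality, the best value with which $b$ can be reached from a left node by an idle plan is

$$C(b)=\min_a\min_y\,[E(a)+F_a(y)+G_b(y)]=\min_a\sup_p\,[A_a(p)+B_b(p)].\tag{7}$$

The next property is proved in Appendix D.

**Property 5.**

*(a) For the blocks of one depth, the sequences $(M_a-A_\alpha)_{a\in\Lambda}$ have total size $O(n)$ and can be computed in $O(n\log n)$ time. Once this is done for all depths, the minimum of $A_a(p)$ over an interval of nodes takes $O(\log^2n)$ time.*

*(b) Given $\nu$ offers, the best proposal to every right node can be found in $O((n+\nu)\log^2(n+\nu))$ total time.*

*(c) All values $C(b)$ can be found in $O(n\log^3n)$ time.*

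### 4.3 Handling the link between subproblems

Call $a$ *admissible at $(b,p)$* if $\rho_a(p)\le r_b(p)$. This says that the two subproblems can be joined by a nonnegative production. Equivalently, $A_a+B_b$ is nondecreasing on $(-\infty,p]$. Admissibility is preserved when $a$ decreases, $p$ decreases or $b$ increases.

**Theorem 2.** *Suppose that each period $j$ is given an interval $\mathcal A_j$ of left nodes and an interval $\mathcal B_j$ of right nodes. Let $U(b)$ be the minimum of $C(b)$ and of all values*

$$K_j+A_a(\pi_j)+B_b(\pi_j)\quad\text{with } a\in\mathcal A_j,\ b\in\mathcal B_j,\ a\text{ admissible at }(b,\pi_j).\tag{8}$$

*Then all values $U(b)$ can be computed in $O(n\log^3n)$ time.*

The proof rests on two properties. The first shows that, for a given block and a given $b$, one prefix of the block serves all prices.

Fix $\Lambda=[\alpha,\omega]$. For $a\in\Lambda$, let $\theta_a$ be the least $p\in\Pi$ with $A_a(p)=M_a(p)$, if there is one. By (6), this equality then holds for all real $p\ge\theta_a$. The *pivot* $a^*(b)$ is the largest $a\in\Lambda$ such that $\theta_a$ exists and $a$ is admissible at $(b,\theta_a)$. If there is no such node, the pivot is $\alpha$. The pivot is nondecreasing in $b$.

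**Property 6.** *Let $p\in\Pi$, and suppose that $\alpha$ is admissible at $(b,p)$. Put $a^*=a^*(b)$, $\Psi=M_{a^*}+B_b$ and*

$$\mu=\min\{A_a(p)+B_b(p): a\in\Lambda\text{ admissible at }(b,p)\}.$$

*Then $\sup\Psi\ge C(b)$. If $a^*$ is admissible at $(b,p)$, then $\Psi'(p)\ge0$ and $\mu=\Psi(p)$. Otherwise, $\Psi'(p)<0$ and $\mu\ge C(b)$.*

**Proof.** Let $a$ attain $\mu$. The admissible nodes form a prefix of $\Lambda$, so $A_a(p)=M_a(p)$. Hence $\theta_a\le p$, and $a$ is admissible at $(b,\theta_a)$. It follows that $a\le a^*$, that $\theta=\theta_{a^*}$ exists, and that $a^*$ is admissible at $(b,\theta)$.

The function $\psi=A_{a^*}+B_b$ is thus nondecreasing up to $\theta$, and it equals $\Psi$ from $\theta$ on. By (7), $\sup\Psi\ge\sup\psi\ge C(b)$.

If $a^*$ is admissible at $(b,p)$, so are all smaller nodes. Then $\Psi$ is a minimum of functions that are nondecreasing on $(-\infty,p]$, so $\Psi'(p)\ge0$. Since $a\le a^*$, we also have $\mu=\Psi(p)$.

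Otherwise $p>\theta$ and $\Psi'(p)=\psi'(p)<0$. So $\psi$ attains its maximum at some $q\in[\theta,p]$, and

$$C(b)\le\psi(q)\le A_a(q)+B_b(q)\le A_a(p)+B_b(p)=\mu.$$

The second inequality uses $q\ge\theta$ and $a\le a^*$. The third uses the admissibility of $a$. ∎

Only prices with $\Psi'(p)\ge0$ are therefore of interest. However, this set may change in every block at every $b$. The second property replaces it by a set that seldom changes.

Let $\Psi$ be concave and piecewise linear on $\mathbb R$. Let $P$ be a finite nonempty set of prices with weights $K(p)\ge0$. Call $q\in P$ *redundant* if

$$K(p)+\Psi(p)<\Psi(q)+\Psi'(q)(p-q)\quad\text{for some }p\in P,\ p\le q.\tag{9}$$

**Property 7.** *The nonredundant prices form a nonempty prefix of $P$. Let $\kappa$, the cutoff, be the largest of them. Let $\tilde\Psi$ be any concave piecewise linear function on $\mathbb R$ such that $\tilde\Psi-\Psi$ is affine on an open interval containing $P$. Call $p\in P$ rising if $\tilde\Psi'(p)\ge0$.*

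*(a) If $\kappa$ is rising, the minimum of $K+\tilde\Psi$ over the rising prices equals its minimum over the prices $p\le\kappa$.*

*(b) If $\kappa$ is not rising, every rising $p$ satisfies $K(p)+\tilde\Psi(p)\ge\sup\tilde\Psi$.*

**Proof.** Inequality (9) fails for $p=q$, so the least price is not redundant. If $q<\bar q$, concavity places the tangent at $\bar q$ on or above the tangent at $q$ throughout $(-\infty,q]$. Hence redundancy passes from $q$ to $\bar q$. Note also that (9) is unchanged when $\tilde\Psi$ replaces $\Psi$.

(a) All prices up to $\kappa$ are rising. If a rising $q$ is redundant, (9) gives a smaller, hence rising, price $p$ with $K(p)+\tilde\Psi(p)<\tilde\Psi(q)$. So $q$ does not attain the minimum.

(b) A rising $p$ is smaller than $\kappa$. The tangent $\eta$ to $\tilde\Psi$ at $\kappa$ is decreasing and lies on or above $\tilde\Psi$. Since $\kappa$ is not redundant,

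$$K(p)+\tilde\Psi(p)\ge\eta(p)\ge\sup_{q\ge p}\tilde\Psi(q)=\sup\tilde\Psi.\qquad∎$$

**Proof of Theorem 2.** Compute $C$ by Property 5(c), and split every $\mathcal A_j$ into blocks. For each resulting pair $(j,\Lambda)$ with $\Lambda=[\alpha,\omega]$, binary search divides $\mathcal B_j$ into three intervals.

- Where $\alpha$ is not admissible at $(b,\pi_j)$, the pair contributes nothing.
- Where $\omega$ is admissible, the pair contributes one offer with price $\pi_j$ and $v=K_j+M_\omega(\pi_j)$.
- On the remaining interval we call the pair *active*.

The $O(n\log n)$ offers take $O(n\log^3n)$ time. It remains to treat the active pairs. We do so one depth at a time, in $O(n\log^2n)$ time per depth.

Fix a depth, which has $O(n)$ pairs. Two binary searches per left node give $\theta_a$ and the first $b$ such that $a$ is admissible at $(b,\theta_a)$. This determines all changes of the pivots.

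For a given $b$, the price of an active pair of $\Lambda$ lies in

$$\{p:\ \rho_\alpha(p)\le r_b(p)<\rho_\omega(p)\}.$$

This set is an interval, because $r_b-\rho_a$ is nonincreasing in $p$. By Property 4, the intervals of different blocks are disjoint. We can therefore keep all blocks in one hull tree. For each price $p$ of an active pair, the tree holds a point with ordinate

$$v(p)=K(p)+M_{a^*(b)}(p)+B_b(p).\tag{10}$$

Here $M$ and $a^*$ refer to the block of that pair, and $K(p)$ is the least setup cost among the active pairs of price $p$. The *span* of a block is the smallest interval containing the abscissas of its current points. Ordinary search trees maintain the spans and the values $K(p)$.

We *hide* a point by adding to it a constant larger than twice every possible $|v(p)|$. Such a constant is obtained from $\max K_j$ by summing the largest absolute values, on $[\min\Pi,\max\Pi]$, of the functions describing $(A_a)$ and $(B_b)$. To *mark* a block means to unhide its points and cancel its scheduled opening, if any. Marks last for one value of $b$.

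Start with an empty tree, and do the following for $b=1,2,\dots$

1. For every pair that becomes active or ceases to be active, mark its block and delete the point at its price, if present.
2. If $b>1$, add $B_b-B_{b-1}$ to all points, one piece at a time. Mark each block whose span contains a breakpoint of this difference.
3. Mark each block whose pivot has increased. For each node $a$ that the pivot reaches or passes, add $M_a-M_{a-1}$ over the span of the block.
4. For each price met in Step 1 that now has an active pair, insert a point with ordinate (10).
5. For each marked nonempty block, compute the cutoff $\kappa$ of its prices for $\Psi=M_{a^*(b)}+B_b$. Hide all its points. Schedule its opening for the first $\bar b\ge b$, if any, such that its present pivot is admissible at $(\bar b,\kappa)$.
6. Open the blocks scheduled for $b$, by unhiding their points with $p\le\kappa$. Report the least visible ordinate, if there is one.

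*Correctness.* Steps 1–4 maintain (10), apart from the hiding constant. Consider a nonempty block at Step 6. Since it was last marked, its active pairs and its pivot have not changed, and $B_b$ has changed only by a function that is affine around its span. Property 7 thus applies with $\tilde\Psi=M_{a^*(b)}+B_b$. By Property 6, the block is open exactly when $\kappa$ is rising. Every visible price is therefore rising, and its ordinate is one of the values (8).

Conversely, take an active pair of this block, with price $p$. If $p$ is not rising, its values (8) are at least $C(b)$ by Property 6. If $p$ is rising, they are at least $K(p)+\tilde\Psi(p)$. By Property 7, this number is at least the smallest visible ordinate when the block is open, and at least $\sup\tilde\Psi\ge C(b)$ otherwise. Hence $U(b)$ is the minimum of $C(b)$, the best offer and the values reported at all depths.

*Complexity.* At one depth there are $O(n)$ changes of activity, $O(n)$ pivot moves and $O(n)$ pieces in Steps 2 and 3. A breakpoint lies in at most one span. So there are $O(n)$ markings and openings.

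The hidden points of a block are consecutive, so hiding or unhiding is one interval addition. A cutoff is found by Property 3(c), because $q$ is nonredundant exactly when

$$\min_{p\le q}\,(v(p)-\sigma p)\ge\Psi(q)-\sigma q,\qquad\sigma=\Psi'(q),$$

the minimum being over the block's points. An opening index is found by binary search. Each event thus takes $O(\log^2n)$ time. There are $O(\log n)$ depths, which proves the theorem. ∎

### 4.4 Solving the global problem

Formula (8) treats the production of period $j$ as if it took place at $m$. The inventory bounds between $j$ and $m$ may prevent this. For every range of the recursion that contains $j$, with midpoint $m$, define the *window*

$$V_{j,m}=\begin{cases}V_{\pi_j}(j,m)&\text{if }j\le m,\\ V_{\pi_j}(m,j-1)&\text{if }j>m.\end{cases}$$

The endpoints of the nonempty windows of $j$ are its *checkpoints*. There are $O(\log T)$ of them. Each checkpoint $z$ receives a label $H_j(z)$, which will account for productions in period $j$ that lead from a height at most $z$ to a height at least $z$.

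All windows, and the values of $W(\pi_j)$ and $\Phi(\pi_j)$ at $j$ and at these midpoints, take $O(T\log^2T)$ time. Indeed, as $p$ increases, each $w_t(p)$ changes once. Segment trees with suffix additions, range extrema and prefix sums then answer each request in $O(\log T)$ time.

In a given range, set

$$\mathcal A_j=\{a:\ t_a<j,\ \rho_a(\pi_j)-W_m(\pi_j)\in V_{j,m}\},$$

$$\mathcal B_j=\{b:\ t_b\ge j,\ r_b(\pi_j)-W_m(\pi_j)\in V_{j,m}\}.$$

In the numbering of Appendix C, the distance of a node from $m$ first increases and then decreases. So the conditions on $t_a$ and $t_b$ define intervals, and $\mathcal A_j$ and $\mathcal B_j$ are intervals.

Give label $0$ to the nodes of period $0$, set all other labels to $+\infty$, and call SOLVE$(0,T)$. To *update* a label means to replace it by a proposed value if that value is smaller. Below, $p$ stands for $\pi_j$.

**Procedure SOLVE$(i,k)$**

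1. If $i=k=0$, return. If $i=k=j\ge1$, then for each node $b$ of period $j$ and each checkpoint $z\le y_b-W_j(p)$ of $j$, update $E(b)$ with $H_j(z)+K_j+py_b+\Phi_j(p)$, and return.
2. Call SOLVE$(i,m)$. Build the structures of Subsections 4.1 and 4.2.
3. For each $j>m$ and each of its checkpoints $z$, update $H_j(z)$ with
$$\min\{A_a(p)-\Phi_m(p):\ a\in\mathcal A_j,\ \rho_a(p)-W_m(p)\le z\}.$$
4. For each $j\le m$ and each of its checkpoints $z$ with a finite label, offer $H_j(z)+K_j+\Phi_m(p)+B_b(p)$ to all $b\in\mathcal B_j$ with $r_b(p)-W_m(p)\ge z$. Update each $E(b)$ with its best offer.
5. Update each $E(b)$ with $U(b)$.
6. Call SOLVE$(m+1,k)$.

Every label is final before it is used to update another. The next property, proved in Appendix E, shows that no label is too small.

**Property 8.** *If $E(b)$ is finite, some feasible partial plan reaches $b$ from period $0$ at cost at most $E(b)$.*

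**Proof of Theorem 1.** Take an optimal plan as in Property 1. We show by induction along its subplans that, for a subplan from $a$ to $b$,

$$E(b)\le E(a)+\text{cost of the subplan}.\tag{11}$$

Together with Property 8, this shows that the optimal value is the least label of a node of period $T$.

Consider the range that contains $t_a$ and $t_b$ and has $t_a\le m<t_b$. If the subplan is idle, (11) follows from (7) and Step 5.

Otherwise the subplan produces in one period $j$. With $p=\pi_j$, it follows a $p$-ray of height $z^-$ on $[t_a,j-1]$ and the $p$-ray of height $z^+=z^-+x_j$ on $[j,t_b]$. Its cost is

$$K_j+p(y_b-y_a)+\Phi_{t_b}(p)-\Phi_{t_a}(p).$$

The window $V_{j,m}$ contains $z^+$ if $j\le m$, and $z^-$ if $j>m$.

*Case 1: the window contains both heights.* The first ray is then feasible on $[t_a,m]$, and the second on $[m,t_b]$. Hence $a\in\mathcal A_j$, $b\in\mathcal B_j$, and $a$ is admissible at $(b,p)$. By (4) and (5), the value (8) is the right side of (11), and Step 5 applies.

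*Case 2: the window contains only one height.* Then one of its endpoints, a checkpoint $z$, lies in $[z^-,z^+]$. Consider the range whose two halves separate $t_a$ from $j$. The first ray is feasible on $[t_a,j-1]$, so Step 3 of that range and (4) give

$$H_j(z)\le E(a)-py_a-\Phi_{t_a}(p).$$

If $j=t_b$, Step 1 now gives (11). If $j<t_b$, consider the range whose two halves separate $j$ from $t_b$. The second ray is feasible on $[j,t_b]$, so Step 4 of that range and (5) give (11).

A range of $n$ periods needs $O(n\log T)$ interval minima, $O(n\log T)$ offers and one application of Theorem 2. This takes $O(n\log^3T)$ time. The lengths of all ranges sum to $O(T\log T)$, so the total is $O(T\log^4T)$.

To recover a plan, record with each update the label and the production period that it used. A node attaining a value $M_a(p)$ is found by binary search within its block, which does not affect the bound. Tracing back gives a set of production periods. The plan constructed in Appendix E produces only in these periods, and its cost bound holds even if all their setups are paid.

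It therefore suffices to solve the linear problem in which exactly these periods may produce, each with capacity $u_T$. This takes $O(T)$ convolutions and restrictions by Property 2(a). Recording where each convolution inserts its piece allows the quantities to be read off backwards. ∎

### 4.5 Generalization to piecewise linear cost functions

**Corollary 1.** *In (1)–(2), let the cost of a positive production be a minimum of functions $K+\pi x$ with $K\ge0$. Let the outsourcing cost be continuous, convex and piecewise linear on $[0,c_t]$, and zero at zero. If these costs have $N$ pieces in all, the problem can be solved in $O(N\log^4N)$ time.*

**Proof.** Remove the holding costs as in Section 2. Replace each period by consecutive subperiods, each with one production piece and one outsourcing piece. Where necessary, repeat a production piece or use capacity zero. The last subperiod keeps the bounds $\ell_t,u_t$, and the others have bounds $0,D_T$.

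Within a period, moving all production to the used piece of least unit cost does not increase the cost. By convexity, the outsourcing pieces may be filled in order. The two problems are thus equivalent, and the new one has $O(N)$ periods. ∎

## 5 A model with backlogging and outsourcing

Now let $S_t^-\le0\le S_t^+$, and replace $h_tI_t$ in (1) by

$$h_t\max(I_t,0)+g_t\max(-I_t,0),\qquad h_t,g_t\ge0.$$

The capacities $c_t$ remain fixed data. The inventory cost can no longer be absorbed into the prices, so Section 4 does not apply. The recursion of Chu and Chu does extend, however, once its subproblems are treated as convex minimizations.

**Theorem 3.** *This model can be solved in $O(T^2\log T)$ time.*

**Proof.** Use the original prices, and add the nodes $(t,D_t)$. Let $C(a,b)$ be the least cost of an idle plan from $a$ to $b$, counted over periods $t_a+1,\dots,t_b$.

For $t_a<j$, let $F_{a,j}(y)$ be the least cost of an idle plan from $a$ to $(j,y)$, ignoring the inventory cost and bounds of period $j$. For $j\le t_b$, let $G_{j,b}(y)$ be the least cost of an idle plan from $(j,y)$ to $b$, including that inventory cost and those bounds. Define

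$$A(a,j)=\min_y\,[F_{a,j}(y)-\pi_jy],\qquad B(j,b)=\min_y\,[G_{j,b}(y)+\pi_jy],$$

with smallest minimizer $\rho(a,j)$ and largest minimizer $r(j,b)$, respectively. Infeasible pairs are omitted.

Extending one of these convex functions by a period takes one convolution, one addition and one restriction. By Property 2(a), one forward and one backward pass per node give all these quantities in $O(T^2\log T)$ time. Starting from $E=0$ in period $0$, compute

$$E(b)=\min\Big\{\min_{t_a<t_b}[E(a)+C(a,b)],\ \min_{j\le t_b}\Big[K_j+B(j,b)+\min_{\substack{t_a<j\\ \rho(a,j)\le r(j,b)}}\big(E(a)+A(a,j)\big)\Big]\Big\}.$$

Every term bounds the cost of a feasible partial plan from above. In the second kind of term, this plan produces $r(j,b)-\rho(a,j)$ in period $j$.

Conversely, fix the setups and the weak signs of the inventories of an optimal plan, and take an optimal vertex of the resulting linear program. As in Appendix A, each subplan has at most one production. Idle subplans are covered by the first kind of term.

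Suppose that a subplan from $a$ to $b$ produces in period $j$, raising the level from $y$ to $\bar y>y$. Then $(y,\bar y)$ minimizes the convex function

$$F_{a,j}(y)-\pi_jy+G_{j,b}(\bar y)+\pi_j\bar y$$

subject to $y\le\bar y$. This constraint is slack, so $y$ and $\bar y$ are unconstrained minimizers. Hence $\rho(a,j)\le y<\bar y\le r(j,b)$, and the recursion includes the subplan at its exact cost.

Once the labels before period $j$ are known, sort those nodes by $\rho(a,j)$ and store the prefix minima of $E(a)+A(a,j)$. Each of the $O(T^2)$ innermost minima then takes one binary search. ∎

## 6 Conclusion

Lot sizing with inventory bounds, setups, linear costs and bounded outsourcing, without backlogging, can be solved in $O(T\log^4T)$ time. The saving comes from describing all subproblems at a midpoint together, and from replacing their link by one pivot and one cutoff per block. The result is asymptotic, and we report no computational experiments.

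With backlogging we obtained only $O(T^2\log T)$. We leave open whether that model has a near-linear algorithm, and whether the logarithmic factors in Theorem 1 can be reduced.

## A Proof of Property 1

Allow production only in the production periods of some optimal plan, and regard their setups as paid. What remains is a linear program over a polytope, and all its optimal solutions are optimal plans. Choose an optimal vertex with least total outsourcing.

Strictly inside a subplan, the inventory bounds are slack. A small quantity can therefore be moved between any two of its supply variables, provided that their own bounds permit it. Two positive productions would allow a move in both directions, which is impossible at a vertex.

Let $x_j>0$, and let $t$ be a period of the same subplan. If $\lambda_t<\pi_j$ and $L_t<c_t$, a move from $x_j$ to $L_t$ lowers the cost. If $\lambda_t\ge\pi_j$ and $L_t>0$, the opposite move lowers total outsourcing without raising the cost. Both are impossible, so $L_t=w_t(\pi_j)$. ∎

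## B Proof of Property 3

Use a balanced binary tree over the possible abscissas. Descents pass directly through vertices with only one nonempty child.

Let $X$ and $Y$ be nonempty point sets lying strictly to the left and to the right of an abscissa $\xi$. Put

$$\gamma_X(\sigma)=\min_{(p,v)\in X}\,[v+\sigma(\xi-p)],$$

and define $\gamma_Y$ likewise. These piecewise linear functions are strictly increasing and strictly decreasing, respectively, so they agree at a unique slope $\beta$. The common lower supporting line of slope $\beta$ is the *bridge*. A minimizer of $v-\sigma p$ over $X\cup Y$ lies in $X$ if $\sigma\le\beta$, and in $Y$ if $\sigma\ge\beta$.

Each vertex stores its extreme abscissas and the bridge of its children. One descent then minimizes $v-\sigma p$ over a subtree.

A bridge can be found in $O(\log n)$ time. Keep one subtree on each side that contains a minimizer for the unknown slope $\beta$, so that their two functions $\gamma$ still cross at $\beta$. Let their own bridges have slopes $\sigma_1,\sigma_2$ and ordinates $\gamma_1,\gamma_2$ at $\xi$, with index 1 on the left.

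- If $\gamma_1\ge\gamma_2$, monotonicity gives $\beta\le\max(\sigma_1,\sigma_2)$. Replace a subtree of largest slope by its left child.
- If $\gamma_1<\gamma_2$, it gives $\beta\ge\min(\sigma_1,\sigma_2)$. Replace a subtree of smallest slope by its right child.

If one subtree is a single point, use the line through it with the slope of the other bridge, and move in the other subtree. The process ends at two points, which determine the bridge.

Adding an affine function to a whole subtree adds it to all bridges inside. Such additions can thus be deferred and passed down when a vertex is visited. An insertion, a deletion or an interval addition requires $O(\log n)$ new bridges. This proves (a) and (b).

For (c), split the interval into $O(\log n)$ subtrees. From left to right, join each nonempty one to the accepted prefix under a temporary root, and test the result. At the first failure, undo the join and descend into the failing subtree. At each vertex, try to append the left child. Continue in the right child on success, and in the left child on failure. There are $O(\log n)$ joins and tests. All temporary trees have depth $O(\log n)$, so each takes $O(\log n)$ time. ∎

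## C Proof of Property 4

Let $\mathrm{cl}_t$ be the projection onto $[\ell_t,u_t]$. The function $F_a$ is built period by period, by a convolution with $\lambda_tL$ on $[0,c_t]$ followed by a restriction to $[\ell_t,u_t]$. For the current function $f$, the convolution raises the smallest minimizer of $f(y)-py$ by $w_t(p)$, and the restriction projects it. Hence $\rho_a(p)$ is the level at $m$ of the walk

$$y_t=\mathrm{cl}_t\big(y_{t-1}+w_t(p)\big)$$

started at $a$. We use this walk to define $\rho_a$ for disregarded nodes as well.

Number first the lower nodes of periods $m,m-1,\dots,i$, and then the upper nodes of periods $i,\dots,m$. A walk started earlier lies between the two nodes of each later period, and walks preserve order. Thus $\rho_a\le\rho_{a+1}$.

Now suppress $p$, and define

$$e_m=\ell_m,\quad \bar e_m=u_m,\qquad e_{t-1}=\mathrm{cl}_{t-1}(e_t-w_t),\quad \bar e_{t-1}=\mathrm{cl}_{t-1}(\bar e_t-w_t).$$

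We claim that the final level of the walk from $(t,\mathrm{cl}_t(y))$, as a function of $y$, has slope $1$ on $(e_t,\bar e_t)$ and slope $0$ elsewhere. This is clear for $t=m$. For $t-1$, the slope is $1$ exactly on

$$(\ell_{t-1},u_{t-1})\cap(e_t-w_t,\bar e_t-w_t)=(e_{t-1},\bar e_{t-1}),$$

which may be empty. The claim follows by induction. With $(x)^+=\max(x,0)$, it gives

$$\rho_{(t,u_t)}-\rho_{(t-1,u_{t-1})}=(\bar e_t-w_t-u_{t-1})^+-(e_t-w_t-u_{t-1})^+,$$

$$\rho_{(t-1,\ell_{t-1})}-\rho_{(t,\ell_t)}=(\ell_{t-1}-e_t+w_t)^+-(\ell_{t-1}-\bar e_t+w_t)^+.$$

Moreover, $\rho_{(m,\ell_m)}=\ell_m$ and $\rho_{(i,u_i)}-\rho_{(i,\ell_i)}=\bar e_i-e_i$.

Both $e_t$ and $\bar e_t$ are nonincreasing step functions of $p$. Store each by its two limiting values and its ordered jumps. Subtracting $w_t$ inserts at most one jump. Projection deletes jumps at the two ends and shortens at most two others.

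The four positive parts above are exactly the portions cut off by these projections. Each jump is deleted at most once. So the consecutive differences of $(\rho_a)$ have $O(n)$ jumps in all, and they are obtained in $O(n\log n)$ time.

Since $A_a'=-\rho_a$, only the constants of integration remain. Let $J_t(y)$ be the least cost of a feasible idle plan from $(t,y)$ to any level of period $m$. Then $A_a(0)=E(a)+J_{t_a}(y_a)$. One convolution and one restriction turn $J_t$ into $J_{t-1}$. Property 2(a) thus gives all constants in $O(n\log n)$ time, and identifies the nodes to be disregarded. Omitting those nodes merges consecutive differences and keeps the size $O(n)$.

The reflection $(t,y)\mapsto(-t,-y)$ preserves increments. It turns the subproblems $B_b$ into subproblems of the first kind with zero labels, and $r_b$ into $-\rho_b$. Applying the construction, omitting the nodes of period $m$ and reversing the numbering proves the statement for right nodes. ∎

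## D Proof of Property 5

(a) Maintain $A_a-M_a$, which is zero for $a=\alpha$, by its rightmost affine piece and a heap of its breakpoints with their slope changes. To pass from $a-1$ to $a$, add $A_a-A_{a-1}$. The result is $Q=A_a-M_{a-1}$, which is nonincreasing by (6). We have

$$M_a-M_{a-1}=\min(Q,0),\qquad A_a-M_a=\max(Q,0).$$

Scan $Q$ from the right for as long as it is negative. The scanned portion is the required difference. Its breakpoints leave the heap, and at most one new breakpoint enters. Each difference $A_a-A_{a-1}$ is used in at most one block of a given depth, so Property 4 gives the bounds. An interval minimum requires $O(\log n)$ values $M_\omega(p)$, each given by Property 2(b).

(b) Sweep over $b$. At each price with a current offer, keep in a hull tree the least current value $v+B_b(p)$. Add the differences $B_b-B_{b-1}$ one piece at a time. When an offer begins or ends, recompute its point, using a search tree of the offers at that price. This makes $O(n+\nu)$ operations.

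(c) Put $\Gamma(a,b)=\sup(A_a+B_b)$. Binary search over the breakpoints evaluates it in $O(\log^2n)$ time. Let $a<\bar a$ and $b<\bar b$, and consider

$$A_a(p)+B_b(p)+A_{\bar a}(q)+B_{\bar b}(q).$$

By (6), this sum does not decrease if we exchange $b$ and $\bar b$ when $p\ge q$, or $a$ and $\bar a$ when $p\le q$. Taking suprema gives the Monge inequality

$$\Gamma(a,b)+\Gamma(\bar a,\bar b)\le\Gamma(a,\bar b)+\Gamma(\bar a,b).$$

An entry is finite exactly when $r_b-\rho_a$ is nonnegative to the left of all breakpoints and nonpositive to their right. For fixed $b$, this defines an interval of nodes $a$, found by binary search. If it is empty, set $C(b)=+\infty$ and remove $b$ from this search.

For the remaining $b$, the least minimizing $a$ is nondecreasing. Otherwise there would be an instance of the Monge inequality whose right side is finite and strictly smaller than its left side. Solve the middle $b$ by inspection, and recurse on both sides of its minimizer. This evaluates $O(n\log n)$ entries. ∎

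## E Proof of Property 8

Fix $j$ and put $p=\pi_j$. If a partial plan from period $0$ ends at $(t,y)$, call $y-W_t(p)$ its *height*. Call its cost minus $py+\Phi_t(p)$ its *score*. Following a $p$-ray changes neither quantity. Producing $x\ge0$ in period $j$, with the setup paid, raises the height by $x$ and the score by $K_j$.

We prove the property by induction over the updates, together with the following statement: if $H_j(z)$ is finite, some feasible partial plan ending in period $j-1$ has height at most $z$ and score at most $H_j(z)$.

*Step 3.* Reach $a$, and continue optimally to $(m,\rho_a(p))$. The score is at most $A_a(p)-\Phi_m(p)$. The height is at most $z$ and lies in $V_{j,m}$, so the ray can be followed up to period $j-1$.

*Steps 1 and 4.* Extend the plan behind $H_j(z)$. In period $j$, outsource $w_j(p)$ and produce up to the required height, which is at least $z$. In Step 1 this reaches $b$. In Step 4 the new height lies in $V_{j,m}$, so we follow its ray to $(m,r_b(p))$ and then an optimal idle plan to $b$. In both cases the cost is at most the proposed value.

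*Step 5.* The value $C(b)$ is justified by (7). Consider a value (8). Let $X$ be an optimal idle plan from $a$ to $(m,\rho_a(p))$, and $Y$ an optimal idle plan from $(m,r_b(p))$ to $b$. Write $X_t$ and $Y_t$ for their levels. Admissibility gives $X_m\le Y_m$. With $L$ denoting their outsourcing quantities, the value (8) equals

$$E(a)+K_j+p(y_b-y_a)+\sum_{t_a<t\le t_b}(\lambda_t-p)L_t.$$

Moving any $L_t$ towards $w_t(p)$ does not increase this sum. It is thus enough to join $a$ to $b$ feasibly, with only such changes and with production in period $j$ alone.

Suppose $j\le m$. The $p$-ray $R$ through $(m,Y_m)$ is feasible on $[j,m]$. Let $s$ be the first period of $[j,m]$ with $X_s\le R_s$.

- If $s=j$, follow $X$ through period $j$ and also produce $R_j-X_j$.
- If $s>j$, follow $X$ through period $s-1$ and outsource $R_s-X_{s-1}$ in period $s$. Since $X_{s-1}>R_{s-1}$ and $X_s\le R_s$, this amount lies between $L_s$ and $w_s(p)$.

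In either case, continue along $R$ to period $m$, and then along $Y$.

Suppose $j>m$. The $p$-ray $R$ through $(m,X_m)$ is feasible on $[m,j-1]$. Let $s$ be the last period of $[m,j-1]$ with $R_s\le Y_s$. Follow $X$, and then $R$ up to period $s$.

- If $s=j-1$, outsource $L_j$ and produce $Y_s-R_s$ in period $j$.
- If $s<j-1$, outsource $Y_{s+1}-R_s$ in period $s+1$. Since $R_s\le Y_s$ and $R_{s+1}>Y_{s+1}$, this amount lies between $L_{s+1}$ and $w_{s+1}(p)$.

In either case the plan has reached $Y$, and it follows $Y$ to $b$. ∎
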